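# A Short Least-Squares Proof of IQC Based Estimator Synthesis for Discrete-Time Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holicki and Scherer have characterized, by linear matrix inequalities, when a linear discrete-time impulsive system admits a time-invariant estimator that passes their energy gain test. This test is based on integral quadratic constraints and assumes dwell-times in a given bounded range. We give a short, self-contained proof of the full characterization. Necessity follows by evaluating the closed-loop inequality at two values of the estimator state. For sufficiency, we let the estimator solve one least-squares problem per time step and apply Pythagoras' theorem. No elimination lemma, inertia count, dualization or multiplier factorization is needed, and the estimator is obtained in closed form. We also give a direct proof of the underlying performance test.

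## 1. Introduction

The state of an impulsive system jumps at certain instants. If an estimator is not told these instants, its design becomes a robust estimation problem. Holicki and Scherer [1] treat this problem by describing the jumps through integral quadratic constraints (IQCs) [2]. Their main synthesis result [1, Theorem 3.3] states that the nonconvex search for an estimator together with an IQC certificate is equivalent to solving linear matrix inequalities (LMIs) in which the estimator does not appear.

Earlier designs with dynamic IQCs factorize the multiplier and then transform [3] or eliminate [4] the estimator's parameters. The proof in [1], which is the simplest earlier one known to us, avoids the factorization. It enlarges the estimator, perturbs the certificate to obtain a rank condition, and invokes an elimination lemma of Helmersson [5, Theorem 2]. The resulting eigenvalue count is then turned into an LMI by a Schur complement and a congruence transformation. Among later results, [6, Theorem 5] treats peak-to-peak performance by a change of variables that keeps the estimator's parameters in the LMIs, and [7] gives sufficient conditions for continuous-time observers with static multipliers.

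Here, we construct the estimator directly. The key observation is that two of the three synthesis LMIs define a *positive definite* quadratic form on the closed-loop variables, even though the multiplier may be indefinite. The estimator minimizes this form subject to the current measurement and inserts the minimizer into the plant equations. Its error is then invisible to the measurement, and such vectors are exactly those controlled by the third LMI.

The ingredients have a history. The correspondence between the closed-loop certificate and the synthesis variables is the one in [1] and is familiar from $H_\infty$ synthesis [8]. Our necessity argument is the easy half of elimination, carried out on vectors. Nominal LMI conditions with explicit filter formulas are given in [9]. Estimating by the smallest element consistent with the data is the basic device of optimal recovery in Hilbert spaces [10, 11], and it also settles the elementary one-sided case of Parrott's completion problem [12]. Deterministic estimators that minimize a quadratic cost over the whole past, by means of Riccati equations, appear in [13, 14]. Our contribution is to identify a one-step cost, read off from the LMIs, for which this device proves the theorem of [1].

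**Outline.** Section 2 introduces the impulsive interconnection and proves the performance test. Section 3.1 describes the estimation problem, and Section 3.2 contains the main theorem and its proof, which uses only notation from Section 2. Explicit formulas and an example follow in Sections 3.3 and 3.4.

**Notation.** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the Euclidean norm and $\ell_2$ for the square summable sequences. Tuples of vectors are read as stacked columns. For symmetric $X$ we abbreviate
$$X[a]:=a^\top Xa\qquad\text{and}\qquad X[a,b]:=X[(a,b)].$$
The pseudoinverse of $H$ is $H^\dagger$, and we only use $HH^\dagger H=H$. Empty matrix blocks are allowed, and an inequality of size zero is regarded as true.

## 2. Analysis

### 2.1. Problem Setting

Let us fix integers $0<T_{\min}\le T_{\max}$ and consider impulse instants $-1=t_0<t_1<\dots$ with
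$$t_{k+1}-t_k-1\in[T_{\min},T_{\max}]\quad\text{for all }k\ge0.\tag{RDT}$$
For $t\geq 0$, the interconnection consists of the linear system
$$\begin{pmatrix}x(t+1)\\ z(t)\\ e(t)\end{pmatrix}=\begin{pmatrix}A&B_w&B_d\\ C_z&D_{zw}&D_{zd}\\ C_e&D_{ew}&D_{ed}\end{pmatrix}\begin{pmatrix}x(t)\\ w(t)\\ d(t)\end{pmatrix}\tag{1a}$$
with $x(t)\in\mathbb R^n$ and of the impulsive feedback
$$w(t)=z(t)\ \text{ if }t\in\{t_1,t_2,\dots\},\qquad w(t)=0\ \text{ otherwise.}\tag{1b}$$

It is *well-posed* if $I-D_{zw}$ is invertible. It is *stable* if, in addition, there are $c>0$ and $\rho\in(0,1)$ with $\|x(t)\|\le c\rho^t\|x(0)\|$ whenever $d=0$. Let $P$ be a symmetric matrix with $P[e,0]\ge0$ for all $e$. The interconnection achieves *quadratic performance with index $P$* if it is stable and there is some $\varepsilon>0$ with
$$\sum_{t=0}^\infty P[e(t),d(t)]\le-\varepsilon\|d\|_{\ell_2}^2\quad\text{for }x(0)=0\text{ and all }d\in\ell_2 .$$

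The IQCs involve a fixed filter
$$\begin{pmatrix}\xi(t+1)\\ \psi(t)\end{pmatrix}=\begin{pmatrix}A_\Psi\\ C_\Psi\end{pmatrix}\xi(t)+\begin{pmatrix}B_\Psi\\ D_\Psi\end{pmatrix}\begin{pmatrix}z(t)\\ w(t)\end{pmatrix}\tag{2}$$
with $\xi(t)\in\mathbb R^{n_\xi}$ and $\psi(t)\in\mathbb R^m$.

**Definition 2.1 (Admissible Pairs).** *We call $(M,Z)\in\mathbb S^m\times\mathbb S^{n_\xi}$ admissible if*
$$Z[\xi(\tau+1)]-Z[\xi(0)]+\sum_{t=0}^{\tau}M[\psi(t)]\ge0\tag{3}$$
*holds for every integer $\tau\in[T_{\min},T_{\max}]$ and every solution of (2) with $w(0)=\dots=w(\tau-1)=0$ and $w(\tau)=z(\tau)$.*

The left side of (3) is a quadratic form in the free variables $\xi(0),z(0),\dots,z(\tau)$. Writing out its matrix gives exactly the lifted LMIs on $(M,Z)$ in [1, Lemma 2.14].

We set $N:=n_\xi+n$ and $\hat Z:=\operatorname{diag}(Z,0)\in\mathbb S^N$, and we collect the variables in
$$\chi:=(\xi,x)\qquad\text{and}\qquad\zeta:=(\xi,x,w,d).$$
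Then (1a) and (2) give $\chi(t)=E\zeta(t)$, $\chi(t+1)=F\zeta(t)$ and $\psi(t)=F_\Psi\zeta(t)$, where $E:=\begin{pmatrix}I_N&0\end{pmatrix}$ and
$$\left(\begin{array}{c}F\\ \hline F_\Psi\end{array}\right):=\left(\begin{array}{cccc}A_\Psi&B_\Psi\binom{C_z}{0}&B_\Psi\binom{D_{zw}}{I}&B_\Psi\binom{D_{zd}}{0}\\ 0&A&B_w&B_d\\ \hline C_\Psi&D_\Psi\binom{C_z}{0}&D_\Psi\binom{D_{zw}}{I}&D_\Psi\binom{D_{zd}}{0}\end{array}\right).$$

### 2.2. The Performance Test

The following test is the first statement of [1, Theorem 2.15]. Its proof is a standard dissipation argument [15, 16]. We obtain well-posedness from the same dissipation inequality, which replaces the computation with lifted matrices in [1].

**Theorem 2.2 (Performance Test).** *Let $(M,Z)$ be admissible and let $X\in\mathbb S^N$ satisfy $X\succ\hat Z$ and*
$$X[F\zeta]-X[E\zeta]+M[F_\Psi\zeta]+P[e,d]<0\quad\text{for all }\zeta\ne0,\tag{4}$$
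*where $e=C_ex+D_{ew}w+D_{ed}d$. Then (1) achieves quadratic performance with index $P$ for all impulse instants with (RDT).*

*Proof.* Let $\tilde X:=X-\hat Z$. Choose $0<\varepsilon<\beta$ such that $\tilde X\preceq\beta I$ and the left side of (4) is at most $-\varepsilon\|\zeta\|^2$. Consider any solution of (1a) and (2) on $\{s,\dots,s+\tau\}$, with $\tau\in[T_{\min},T_{\max}]$, such that $w=z$ at the last instant and $w=0$ before. Summing (4) and subtracting (3) yields
$$\tilde X[\chi(s+\tau+1)]+\sum_{t=s}^{s+\tau}\Big(P[e(t),d(t)]+\varepsilon\|\zeta(t)\|^2\Big)\le\tilde X[\chi(s)].\tag{5}$$

*Well-Posedness:* Let $D_{zw}a=a$. Take $s=0$, $\tau=T_{\min}$, $\chi(0)=0$, $d=0$, $w(t)=0$ for $t<\tau$ and $w(\tau)=a$. Then $x(\tau)=0$ and thus $z(\tau)=a=w(\tau)$. Hence (5) applies and gives $\varepsilon\|a\|^2\le0$, so $a=0$.

*Stability:* Along a trajectory of (1), start the filter at $\xi(0)=0$ and set $\eta_k:=\tilde X[\chi(t_k+1)]$. For $d=0$, (5) implies $\eta_{k+1}\le(1-\varepsilon/\beta)\eta_k$ and, for $t_k<t\le t_{k+1}$,
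$$\varepsilon\|x(t)\|^2\le\eta_k\le\beta(1-\varepsilon/\beta)^k\|x(0)\|^2 .$$
This is exponential decay, because $k+1>t/(T_{\max}+1)$.

*Quadratic Performance:* For $x(0)=0$, adding up (5) gives
$$\sum_{t=0}^{t_k}\Big(P[e(t),d(t)]+\varepsilon\|\zeta(t)\|^2\Big)\le0\quad\text{for all }k.$$
Since $P[e,0]\ge0$, there is a constant $\kappa$ with $P[e,d]\ge-\kappa\|\zeta\|\|d\|$. The Cauchy–Schwarz inequality then shows $\varepsilon\|\zeta\|_{\ell_2}\le\kappa\|d\|_{\ell_2}$. So the sums converge as $k\to\infty$, and the claim follows from $\|d(t)\|\le\|\zeta(t)\|$. ∎

## 3. Estimator Design

### 3.1. Problem Description

We keep the equations for $x$, $z$ and $w$. The signal to be estimated and the measurement are $v=G\zeta$ and $y=H\zeta$, respectively, with
$$G:=\begin{pmatrix}0&C_v&D_{vw}&D_{vd}\end{pmatrix}\qquad\text{and}\qquad H:=\begin{pmatrix}0&C_y&D_{yw}&D_{yd}\end{pmatrix}.$$
An estimator of order $r\ge0$ is a linear time-invariant system
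$$\begin{pmatrix}x_e^+\\ u\end{pmatrix}=\begin{pmatrix}A^e&B^e\\ C^e&D^e\end{pmatrix}\begin{pmatrix}x_e\\ y\end{pmatrix},\tag{6}$$
where $x_e\in\mathbb R^r$ is its current state and $x_e^+$ is its next state. The goal is an energy gain smaller than $\gamma>0$ from $d$ to $e:=v-u$, that is, quadratic performance with index $\operatorname{diag}(I,-\gamma^2I)$.

The closed loop has the form (1) with state $(x,x_e)$. Define the symmetric matrix $\Sigma$ by
$$\Sigma[\zeta]:=M[F_\Psi\zeta]-\gamma^2\|d\|^2.$$
For the closed loop, the inequalities of Theorem 2.2 ask for some $\mathcal X\in\mathbb S^{N+r}$ with
$$\mathcal X\succ\operatorname{diag}(\hat Z,0)\tag{7a}$$
and
$$\Phi(\zeta,x_e):=\mathcal X[F\zeta,x_e^+]-\mathcal X[E\zeta,x_e]+\Sigma[\zeta]+\|G\zeta-u\|^2<0\tag{7b}$$
for all $(\zeta,x_e)\ne0$, where $x_e^+$ and $u$ are given by (6) with $y=H\zeta$. These are the analysis inequalities of [1, Corollary 3.1], written as quadratic forms. If $(M,Z)$ is admissible, they guarantee stability and the gain bound under (RDT).

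### 3.2. Main Synthesis Result

Let $\tilde V$ be a basis matrix of $\ker\begin{pmatrix}C_y&D_{yw}&D_{yd}\end{pmatrix}$, so that $V:=\operatorname{diag}(I_{n_\xi},\tilde V)$ is a basis matrix of $\ker H$. For $X\in\mathbb S^N$ we abbreviate
$$\mathcal L_X:=F^\top XF-E^\top XE+\Sigma .$$

**Theorem 3.1 (Holicki and Scherer).** *Fix any $M\in\mathbb S^m$, $Z\in\mathbb S^{n_\xi}$ and $\gamma>0$. Some estimator (6) and some $\mathcal X$ satisfy (7) if and only if there are $X,Y\in\mathbb S^N$ with*
$$\begin{pmatrix}X-\hat Z&Y-\hat Z\\ Y-\hat Z&Y-\hat Z\end{pmatrix}\succ0,\qquad V^\top(\mathcal L_X+G^\top G)V\prec0,\qquad\mathcal L_Y\prec0.\tag{8a,b,c}$$
*In this case, the estimator can be chosen of order $N=n_\xi+n$.*

The inequalities (8) are those of [1, Theorem 3.3] with the outer factors multiplied out. That theorem is obtained by letting $(M,Z)$ range over the admissible pairs on both sides of the equivalence. No rank or inertia assumptions are made.

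*Proof.* The quadratic form of the matrix in (8a) is $(a,b)\mapsto(X-Y)[a]+(Y-\hat Z)[a+b]$. Hence (8a) means $X\succ Y\succ\hat Z$.

*Necessity:* Partition $\mathcal X=\begin{pmatrix}X&X_{21}^\top\\ X_{21}&X_{22}\end{pmatrix}$ with $X\in\mathbb S^N$. By (7a) we have $X_{22}\succ0$, so we can complete the square:
$$\mathcal X[\chi,x_e]=Y[\chi]+X_{22}[x_e-K\chi],\qquad K:=-X_{22}^{-1}X_{21},\quad Y:=X-K^\top X_{22}K .$$
Then $X\succeq Y$, and evaluating (7a) at $(\chi,K\chi)$ gives $Y\succ\hat Z$.

Now let $\zeta\ne0$. Choosing $x_e=KE\zeta$ in (7b) and dropping two nonnegative terms gives
$$0>\Phi(\zeta,KE\zeta)\ge Y[F\zeta]-Y[E\zeta]+\Sigma[\zeta]=\mathcal L_Y[\zeta],$$
which is (8c). If $H\zeta=0$, choosing $x_e=0$ forces $x_e^+=0$ and $u=0$. Therefore
$$0>\Phi(\zeta,0)=\mathcal L_X[\zeta]+\|G\zeta\|^2,$$
which is (8b). Replacing $X$ by $X+\varepsilon I$ with a small $\varepsilon>0$ preserves (8b) and ensures $X\succ Y$.

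*Sufficiency:* Let $W:=X-Y\succ0$ and define
$$\mathcal X[\chi,x_e]:=Y[\chi]+W[\chi-x_e],\qquad J(\zeta,x_e):=-\mathcal L_Y[\zeta]+W[E\zeta-x_e].\tag{9}$$
Then (7a) holds because $Y\succ\hat Z$. By (8c), the quadratic form $J$ is positive definite and thus defines an inner product. Let $\Pi$ be the projection that is orthogonal for this inner product and has kernel $\ker H\times\{0\}$. It leaves the component $x_e$ unchanged. We define the estimator by
$$(\hat\zeta,x_e):=\Pi(H^\dagger y,x_e),\qquad x_e^+:=F\hat\zeta,\qquad u:=G\hat\zeta .\tag{10}$$
These expressions are linear in $(x_e,y)$, so (10) has the form (6) with $r=N$.

Let $(\zeta,x_e)$ be arbitrary and $y=H\zeta$. Since $\zeta-H^\dagger y\in\ker H$, we have $(\hat\zeta,x_e)=\Pi(\zeta,x_e)$. Hence $\delta:=\zeta-\hat\zeta$ lies in $\ker H$, and Pythagoras' theorem gives
$$J(\zeta,x_e)=J(\delta,0)+J(\hat\zeta,x_e).$$
Inserting (9) and (10) into (7b), we obtain
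$$\begin{aligned}\Phi(\zeta,x_e)&=W[F\delta]+\|G\delta\|^2-J(\zeta,x_e)\\ &=W[F\delta]-W[E\delta]+\mathcal L_Y[\delta]+\|G\delta\|^2-J(\hat\zeta,x_e)\\ &=(\mathcal L_X+G^\top G)[\delta]-J(\hat\zeta,x_e).\end{aligned}$$
By (8b) and the definiteness of $J$, this is negative unless $\delta$, $\hat\zeta$ and $x_e$ all vanish, that is, unless $(\zeta,x_e)=0$. This proves (7b). ∎

### 3.3. Explicit Formulas

For a measurement $y\in\operatorname{im}H$, the vector $\hat\zeta$ in (10) minimizes $J(\,\cdot\,,x_e)$ subject to $H\hat\zeta=y$. The estimator thus guesses all current variables $(\xi,x,w,d)$ by least squares and treats this guess as exact. Its matrices follow from the normal equations.

**Corollary 3.2 (Estimator Matrices).** *Let $X,Y$ satisfy (8). Set $W:=X-Y$, $S:=E^\top WE-\mathcal L_Y\succ0$ and $\Gamma:=V(V^\top SV)^{-1}V^\top$, with $\Gamma:=0$ if $\ker H=\{0\}$. Then (7) holds for*
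$$\begin{pmatrix}A^e&B^e\\ C^e&D^e\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix}\begin{pmatrix}\Gamma E^\top W&\ (I-\Gamma S)H^\dagger\end{pmatrix}\qquad\text{and}\qquad\mathcal X=\begin{pmatrix}X&-W\\ -W&W\end{pmatrix}.$$

*Proof.* We have $J(\zeta,x_e)=S[\zeta]-2\zeta^\top E^\top Wx_e+W[x_e]$. Thus $\hat\zeta=H^\dagger y+Va$, where $a$ is determined by the orthogonality condition $V^\top(S\hat\zeta-E^\top Wx_e)=0$. Solving for $a$ gives $\hat\zeta=\Gamma E^\top Wx_e+(I-\Gamma S)H^\dagger y$, which we insert into (10). The matrix $\mathcal X$ is the one in (9). ∎

### 3.4. Example

The construction can be followed by hand for the scalar system
$$x(t+1)=\tfrac12\big(x(t)-w(t)\big)+d(t),\qquad z=v=x,\qquad y=d,$$
whose memory is erased at every impulse. We take the static filter $\psi=(z,w)$ and the indefinite multiplier $M[z,w]:=2w(z-w)$. It is admissible because it vanishes for $w=0$ and for $w=z$.

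Let $\gamma^2=\frac32$, $X=2$ and $Y=1$, and abbreviate $s:=x-w$. Then
$$-\mathcal L_Y[\zeta]=\tfrac14s^2+w^2+\tfrac12(s-d)^2,$$
and $(\mathcal L_X+G^\top G)[\zeta]=-\frac12s^2-w^2$ for $d=0$. Hence (8) holds.

Minimizing $J=-\mathcal L_Y[\zeta]+(s+w-x_e)^2$ subject to $d=y$ gives $\hat s=\frac25(x_e+y)$ and $\hat w=\frac3{10}x_e-\frac15y$. The resulting estimator
$$x_e^+=\tfrac12\hat s+y=\tfrac15x_e+\tfrac65y,\qquad u=\hat s+\hat w=\tfrac7{10}x_e+\tfrac15y$$
achieves an energy gain smaller than $\sqrt{3/2}$ for all impulse instants with (RDT).

## 4. Conclusions

We have proved the estimator synthesis theorem of Holicki and Scherer with one completion of squares and one orthogonal projection. The multiplier enters this proof only through the symmetric matrix $\Sigma$, of which no property is used. The same argument therefore applies to any other class of multipliers with discrete-time analysis inequalities of the form (7). It does use that the estimate is not fed back into the plant, and so it does not cover robust feedback design.
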